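# Kernel-Free Regret of Noisy Expected Improvement against Fixed Designs and Its Stopping Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is the standard rule for choosing evaluations in Bayesian optimization, and it is meant to replace grid search and random search. We ask how many noisy evaluations EI needs to do as well as these baselines. We assume that the objective is drawn from the Gaussian process prior used by the algorithm, that the prior mean and variance are bounded by one, and that the noise is Gaussian with known variance. EI is maximized exactly, and the algorithm returns a maximizer of the posterior mean. The kernel, the dimension and the size of the domain are otherwise unrestricted.

For a fixed noise level and tolerance, we determine the worst-case budget with which EI matches, in expectation, the best of any $n$ points fixed in advance. The budget is $\exp(\Theta(\log^3 n))$ when the incumbent is the best-observed value $y^{\max}$. It is $n^{3+o(1)}$ when the incumbent is the largest posterior mean $\mu^{\max}$. The lower bounds use specially constructed priors on finite domains.

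We also study the rule that stops once EI falls below $\kappa$. Its expected number of evaluations is $O(\kappa^{-2})$ with $y^{\max}$ and $O(\kappa^{-4}\log^6(1/\kappa))$ with $\mu^{\max}$, uniformly over the same priors. To match $n$ points, a threshold of order $1/n$ suffices with $\mu^{\max}$, whereas $y^{\max}$ can require $\kappa\le\exp(-\Omega(\log^3 n))$.

## 1. Introduction

Many design and tuning problems ask for the maximum of a function that can be learned only through costly, noisy experiments. The simplest approach fixes the experiments in advance, on a grid or at random (Bergstra and Bengio, 2012). Bayesian optimization (BO) instead fits a Gaussian process (GP) to the results so far and lets an acquisition function choose the next experiment.

The usual acquisition function is the expected improvement (EI) over a reference level $\xi$, called the *incumbent* (Mockus et al., 1978; Jones et al., 1998). Under noise there are two common choices of $\xi$. Wang and de Freitas (2014) take the largest posterior mean $\mu^{\max}$. Nguyen et al. (2017) argue for the best-observed value $y^{\max}$, which is cheaper to compute and was more accurate in most of their experiments. They also propose to stop when the largest EI drops below a threshold $\kappa$.

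Regret bounds for noisy EI are usually stated through the maximum information gain of the whole domain. They become informative only when the budget is large enough to learn the function almost everywhere. They therefore leave a basic question unanswered. Suppose that $n$ well-placed points would have found a good value. Must EI find an equally good value within a budget that depends on $n$ alone, or can the rest of the domain distract it indefinitely?

The stopping condition raises a similar question. Nguyen et al. (2017) saw it trigger only in low dimensions, and attributed this to the exponential growth of the search space. One would like to know whether the time to stop must grow with the dimension, and what stopping guarantees.

We answer these questions for objectives drawn from any GP prior with bounded mean and variance, under Gaussian noise. The table gives the worst-case budget with which EI comes within a fixed tolerance of the expected best of $n$ fixed points.

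| Observations | Incumbent | Worst-case budget |
|---|---|---|
| noise-free | $y^{\max}$ | $n^{1+o(1)}$ |
| noisy | $\mu^{\max}$ | $n^{3+o(1)}$ |
| noisy | $y^{\max}$ | $\exp(\Theta(\log^3 n))$ |

The first row follows from the classical greedy argument and is included for reference. The other two rows are our main result. They show that unmodified noisy EI has a guarantee with either incumbent that does not involve the kernel or the domain. They also **separate the two incumbents superpolynomially**. With $\mu^{\max}$, EI is at most polynomially slower than a grid or random search that returns one of its own points. With $y^{\max}$, it can be slower than uniform random search by more than any polynomial.

These are worst-case statements, and the priors that attain them are built for the purpose. We do not claim the lower bounds for squared exponential or Matérn kernels on a fixed cube.

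---

**Algorithm 1** Expected improvement with either incumbent and an optional stopping condition.

Input: a budget $T$, or a threshold $\kappa$

1. **for** $t=1,2,\dots$ (up to $T$ if a budget is given) **do**
2. &emsp;Compute the posterior mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$ from the data $\mathcal D_{t-1}$.
3. &emsp;Set $\xi_{t-1}=y^{\max}_{t-1}=\max_{i<t}y_i$, or set $\xi_{t-1}=\mu^{\max}_{t-1}=\max_x\mu_{t-1}(x)$.
4. &emsp;Let $x_t$ maximize $\mathbb E[(f(x)-\xi_{t-1})^+\mid\mathcal D_{t-1}]$, and let $\alpha_t$ be the maximum.
5. &emsp;If a threshold is given and $\alpha_t<\kappa$, stop. Otherwise observe $y_t=f(x_t)+\varepsilon_t$.
6. **end for**

Output: a maximizer of the final posterior mean.

With $y^{\max}$, the first evaluation is always made, at an arbitrary fixed point. Ties are broken by any measurable rule.

---

## 2. Bayesian Optimization

Let $\mathcal X$ be a compact metric space, possibly finite. Let $f\sim GP(\mu_0,k)$ have continuous mean, kernel and sample paths. We call the prior *normalized* if $|\mu_0(x)|\le1$ and $k(x,x)\le1$ for all $x$. The noise variables $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. We assume $\sigma>0$ except in Appendix A.

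Write $k_t$ for the posterior covariance, and put

$$M_t=\mu_t^{\max},\qquad s_t=\sigma_{t-1}(x_t),\qquad Z_t=\frac{y_t-\mu_{t-1}(x_t)}{\sqrt{s_t^2+\sigma^2}},\qquad b_t(x)=\frac{k_{t-1}(x,x_t)}{\sqrt{s_t^2+\sigma^2}}.$$

Under any sampling rule, $Z_t$ is standard normal and independent of $\mathcal D_{t-1}$. The posterior update takes the following form (see, e.g., Frazier et al., 2009):

$$\mu_t(x)=\mu_{t-1}(x)+b_t(x)Z_t,\qquad \sigma_t^2(x)=\sigma_{t-1}^2(x)-b_t(x)^2. \tag{1}$$

**Lemma 1** *The following hold under any sampling rule.*

*(a) $M_t$ is a submartingale.*

*(b) Let $\zeta$ be jointly Gaussian with $f$, independent of the noise, and of variance at most one. Then $\mathbb P(\sup_t\mathbb E[\zeta\mid\mathcal D_t]-\mathbb E\zeta\ge u)\le e^{-u^2/2}$ for $u\ge0$.*

*(c) Write $f(x)=\mu_0(x)+\langle\theta,\Psi(x)\rangle$, where $\theta$ has independent standard normal coordinates, and let $\hat\theta_t$ be the posterior mean of $\theta$. For every bounded stopping time $N$,*

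$$\mathbb E\|\hat\theta_N\|^2\le\sigma^{-2}\,\mathbb E\sum_{t\le N}s_t^2.$$

**Proof** A maximum of martingales is a submartingale, which gives (a). The posterior mean of $\zeta$ obeys an update of the form (1) whose squared coefficients sum to at most one. The maximal inequality for the associated exponential martingale gives (b).

For (c), let $C\preceq I$ be the posterior covariance of $\theta$ before step $t$. The increment of $\hat\theta_t$ is $C\Psi(x_t)Z_t/\sqrt{s_t^2+\sigma^2}$, and $\|C\Psi(x_t)\|^2\le\langle\Psi(x_t),C\Psi(x_t)\rangle=s_t^2$. The claim follows because martingale increments are orthogonal. ■

**Regret against a fixed design.** After $T$ evaluations, the output of Algorithm 1 has expected value $\mathbb EM_T$. No other output based on the same data does better, so our lower bounds apply to every output rule. For a fixed set $S\subset\mathcal X$ of at most $n$ points, define

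$$R_T(S)=\mathbb E\max_{x\in S}f(x)-\mathbb EM_T.$$

The first term bounds the value of any method that evaluates the points of $S$ and returns one of them, even without noise. Bounds that hold for every $S$ also cover random search, by averaging over $S$. For a finite domain, $R_T(\mathcal X)$ is the Bayesian simple regret.

The expected maximum of $n$ centered Gaussian variables with standard deviations at most $s$ is at most $s\sqrt{2\log n}$. Applying this to the posterior and using Lemma 1(a) gives

$$R_T(S)\le R_t(S)\le\sqrt{2\log n}\;\mathbb E\max_{x\in S}\sigma_t(x),\qquad 0\le t\le T. \tag{2}$$

In particular, evaluating each point of $S$ a number of times of order $\log n$ attains the benchmark to within any fixed tolerance. EI is not told which set $S$ it is compared with.

## 3. Expected Improvement for Bayesian Optimization

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. Consider a point whose posterior mean is $a$ below the incumbent and whose posterior standard deviation is $s$. Its EI is

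$$h(a,s)=\mathbb E(sZ-a)^+=s\,\tau(-a/s),\qquad Z\sim\mathcal N(0,1),$$

with $h(a,0)=(-a)^+$. The function $h$ is jointly convex and positively homogeneous. With $z=a/s$, its partial derivatives are $\partial_ah=-\Phi(-z)$ and $\partial_sh=\phi(z)$.

For $z\ge0$ we have $\tau(-z)/\Phi(-z)=\mathbb E[Z-z\mid Z>z]\le1$. Consequently

$$\tau(-z-u)\le e^{-u}\tau(-z)\quad(z,u\ge0),\qquad \phi(z)\le(z^++1)\Phi(-z)\quad(z\in\mathbb R). \tag{3}$$

The next lemma compares the selected point with any competitor.

**Lemma 2** *Suppose that $h(a,s)\ge h(a',s')$, where $s,s'\in[0,1]$.*

*(a) If $a>0$, then $s'\le s\max\{1,a'/a\}$.*

*(b) If $s'>0$ and $s\le\lambda s'$ for some $\lambda\in[1,2]$, then $a\le a'+(\lambda-1)\big((a')^++2\big)$.*

**Proof** For (a), put $m=\max\{1,a'/a\}$. If $s'>ms$, then

$$h(a',s')\ge h(ma,s')>h(ma,ms)\ge h(a,s),$$

which is a contradiction.

For (b), put $A(\lambda)=a'+(\lambda-1)((a')^++2)$ and $z=A(\lambda)/(\lambda s')$. For $\lambda\in[1,2]$ we have $s'(z^++1)\le A(\lambda)^+/\lambda+1\le(a')^++2$. By (3),

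$$\frac{d}{d\lambda}h(A(\lambda),\lambda s')=s'\phi(z)-\big((a')^++2\big)\Phi(-z)\le0.$$

Hence $h(A(\lambda),\lambda s')\le h(a',s')\le h(a,s)\le h(a,\lambda s')$, and so $a\le A(\lambda)$. ■

### 3.1. Existing Convergence Analysis for Expected Improvement

Vazquez and Bect (2010) prove consistency of noise-free EI, and Bull (2011) gives rates for it. Ryzhov (2016) describes the limiting allocation over finitely many alternatives. Bect et al. (2019) obtain consistency for general GP priors by martingale arguments, without rates.

Under noise, Wang and de Freitas (2014) and Tran-The et al. (2022) analyze modified forms of EI. Nguyen et al. (2017) study $y^{\max}$ with a stopping threshold. Their argument bounds the sum of posterior variances at a fixed point by the information gain. In general that inequality is valid only along the selected points, and we use it only there.

Wang et al. (2025) prove sublinear cumulative regret for unmodified EI with $\mu^{\max}$ under squared exponential and Matérn priors. For $y^{\max}$ they prove that either the cumulative regret is sublinear or a noisy form of simple regret converges. Wang et al. (2026) obtain simple regret bounds with a quantile incumbent and replication. The rates in these works depend on the kernel and the dimension.

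Closest in aim to ours is the work of Wüthrich et al. (2021), whose bounds hold for every covariance matrix. They assume noise-free observations, and their bounds depend on the number of points in the whole domain. To our knowledge, no earlier finite-budget guarantee for noisy EI is uniform over kernels and domains.

### 3.2. Stopping Criteria for Expected Improvement

Since $\max_Sf\le\xi+\sum_{x\in S}(f(x)-\xi)^+$, every set of at most $n$ points satisfies

$$\mathbb E\Big[\max_{x\in S}f(x)\,\Big|\,\mathcal D_{t-1}\Big]\le\xi_{t-1}+n\alpha_t. \tag{4}$$

Without noise, $\alpha_t$ is exactly the expected increase of $y^{\max}$. Xie et al. (2026) use this identity to bound the stopping time in terms of the expected global optimum. We follow their telescoping idea for $y^{\max}$ and remove the dependence on the global optimum.

Noise creates a different obstacle for each incumbent. With $y^{\max}$, the incumbent in (4) is inflated by noise, so a small $\alpha_t$ says little about the output. With $\mu^{\max}$, (4) does certify the output, but the expected increase of $M_t$ in one step can be far smaller than $\alpha_t$.

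## 4. Convergence Rates for EI over the Two Incumbents with Stopping Condition

In this section, $K$ and $c$ denote positive constants that depend only on $\sigma$. Their values may change from line to line.

**Definition 3** *For a tolerance $\Delta>0$, let $B_y(n,\Delta)$ be the least $T$ such that EI with incumbent $y^{\max}$ has $R_T(S)\le\Delta$ for every normalized prior, every $S$ with $|S|\le n$, and every choice of first point and tie-breaking. Define $B_\mu(n,\Delta)$ in the same way for the incumbent $\mu^{\max}$.*

Our main theorem concerns a fixed budget.

**Theorem 4** *Fix $\sigma>0$. Let the prior be normalized, and let $|S|\le n$, $n\ge2$ and $T\ge3$.*

*(a) With the incumbent $y^{\max}$,*

$$R_T(S)\le K\sqrt{\log n}\left(\frac{\log n+\log\log T}{\log T}\right)^{1/4}.$$

*(b) With the incumbent $\mu^{\max}$,*

$$R_T(S)\le K\,\frac{n(\log n)^{1/6}\log T}{T^{1/3}}.$$

*(c) For every fixed $\Delta>0$, as $n\to\infty$,*

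$$B_y(n,\Delta)=\exp\big(\Theta(\log^3n)\big),\qquad B_\mu(n,\Delta)=n^{3+o(1)}.$$

The second theorem concerns the stopping condition.

**Theorem 5** *Fix $\sigma>0$ and $0<\kappa\le1/2$. Let $N$ be the number of evaluations made by Algorithm 1 with threshold $\kappa$ and no budget.*

*(a) With $y^{\max}$, every normalized prior has $\mathbb EN\le K\kappa^{-2}$.*

*(b) With $\mu^{\max}$, every normalized prior has $\mathbb EN\le K\kappa^{-4}\log^6(1/\kappa)$. At termination, $\mathbb E[\max_Sf\mid\mathcal D_N]-M_N\le|S|\kappa$ for every finite set $S$.*

*(c) For each $\Delta>0$ there is $\beta'>0$ with the following property. For all large $n$, there are a normalized zero-mean prior and a set $S$ with $|S|\le n$ on which EI with $y^{\max}$ has $\mathbb E\max_Sf-\mathbb EM_N>\Delta$ whenever $\kappa\ge\exp(-\beta'\log^3n)$.*

Parts (a) and (b) of Theorem 4 imply the upper bounds in part (c). We prove them in Sections 4.1 and 4.2, and Theorem 5(a,b) in Section 4.3. The lower bounds are proved in Section 5.

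### 4.1. The Best-Observed Value

The proof distinguishes two possibilities. If the information gain per step is small, EI reduces the variance at every point of $S$. If it is large, EI tries so many uncertain points of moderate mean that one of them turns out to beat $S$.

Put

$$L=\sqrt{2\log T},\qquad H=\sqrt{\log n+\log\log T},$$

so that $H^2\ge2\log L$. We must show that $R_T(S)\le K\sqrt{\log n}\sqrt{H/L}$.

By (2), $R_T(S)\le\sqrt{2\log n}$. We may therefore assume that $L\ge K_0H$, where the constant $K_0$ is chosen last and as large as needed. We may also assume that $R_T(S)>0$, which gives $\mathbb EM_T\le1+\sqrt{2\log n}\le3H$. These two assumptions hold throughout this subsection.

Since $M_T\ge\mu_T(x)$ for any fixed $x$, we have $\mathbb EM_T^-\le1+\phi(0)\le2H$. Doob's inequality then gives

$$\mathbb P\Big(\max_{t\le T}M_t\ge u\Big)\le5H/u,\qquad u>0. \tag{5}$$

Let $a_t=y^{\max}_{t-1}-\mu_{t-1}(x_t)$. Call step $t$ *near* if $t=1$ or $a_t<\sigma L/8$. Let $\mathcal G$ be the event $y_T^{\max}\le K_1L$, where $K_1=1+2\sqrt{1+\sigma^2}$.

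**Lemma 6** *The expected number of near steps up to time $T$ is at most $T^{1/8}$, and $\mathbb P(\mathcal G^c)\le6H/L$. On $\mathcal G$, every step $t\le T$ that is not near satisfies*

$$\sigma_{t-1}(x)\le Ks_t\quad\text{for all }x\text{ with }\mu_{t-1}(x)\ge-L. \tag{6}$$

**Proof** The location of the best observation is a function of the data. Its expected true value is thus at most $\mathbb EM_T$, and

$$\mathbb Ey_T^{\max}\le\mathbb EM_T+\mathbb E\max_{t\le T}\varepsilon_t\le KL.$$

At a near step $t\ge2$, the event $Z_t\ge L/4$ raises $y^{\max}$ by at least $\sigma L/8$. This event has probability at least $cT^{-1/16}/L$. The expected number of near steps is therefore at most $1+KLT^{1/16}\le T^{1/8}$.

Next, $y_t\le M_{t-1}+\sqrt{1+\sigma^2}\,Z_t^+$. By (5) and a union bound, $\mathbb P(\mathcal G^c)\le5H/L+Te^{-2L^2}\le6H/L$.

Finally, (6) is Lemma 2(a) with $a\ge\sigma L/8$ and $a'\le(K_1+1)L$. ■

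Let $\iota(s)=\frac12\log(1+s^2/\sigma^2)$. For any sequence of points, with repetitions allowed, the chain rule for information gain states that

$$\sum_{i\le t}\iota(s_i)=\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le t}\big)$$

(Srinivas et al., 2010, Lemma 5.3). Let $\gamma_t$ be the maximum of this quantity over sequences of length $t$, and let $\rho_t=\gamma_t/t\le\iota(1)$.

Conditioning reduces Gaussian variances, so $\gamma_t$ is subadditive. It is also nondecreasing. Hence $\rho_T\le2\rho_t$ for $t\le T$.

**Lemma 7** *Under the assumptions of this subsection, $\gamma_T/T\le KH/L$.*

**Proof** The difficulty is that EI might choose uncertain points whose means are very low. We exclude this by comparing its choices with a fixed design that is almost equally uncertain.

*Step 1: a time scale on which $\rho_t$ is stable.* Let $A=\lceil L^2\rceil$. At least $cL^2/\log L$ of the times $\lceil\sqrt T\rceil A^j$, $j\ge0$, are at most $T$. The differences $\rho_t-\rho_{At}$ over these times telescope to at most $\iota(1)$. So there is a deterministic $t\in[\sqrt T,T]$ with

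$$\rho_{At}\ge\rho_t-\delta,\qquad \delta=K_2\frac{\log L}{L^2}.$$

We take $K_2$ large enough that $\delta\ge\iota(1)/L^2$.

Write $\rho=\rho_t$. It suffices to prove $\rho\le KH/L$, so assume $\rho\ge H/L$. Then $\delta/\rho\le K_2H/L\le1/10$.

*Step 2: competitors with high variance and moderate mean.* Fix points $u_1,\dots,u_{At}$ that attain $\gamma_{At}$, and consider any step $i\le t$. Apply the chain rule to $x_1,\dots,x_{i-1}$ followed by these points. This gives

$$\frac1{At}\sum_{l=1}^{At}\iota(\sigma_{i-1}(u_l))\ge\frac{\gamma_{At}-t\,\iota(1)}{At}\ge\rho-2\delta.$$

Therefore a fraction at least $\delta/\iota(1)\ge L^{-2}$ of the indices $l$ have $\iota(\sigma_{i-1}(u_l))\ge\rho-3\delta$.

By Lemma 1(b), the posterior mean of a given $u_l$ ever falls below $-1-2H$ with probability at most $e^{-2H^2}\le L^{-4}$. By Markov's inequality, with probability at least $1-L^{-2}$ this happens to less than a fraction $L^{-2}$ of the indices. On that event, every step $i\le t$ has a competitor $u$ with

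$$\iota(\sigma_{i-1}(u))\ge\rho-3\delta,\qquad\mu_{i-1}(u)\ge-4H. \tag{7}$$

*Step 3: many selected points resemble their competitor.* Since $\sum_{i\le t}\iota(s_i)\le t\rho$, at least

$$\frac{t\delta}{\rho+\delta}\ge\frac{\sqrt T}{L^2+1}$$

steps $i\le t$ have $\iota(s_i)\le\rho+\delta$. By Lemma 6, with probability at least $1-T^{-1/8}$ there are at most $T^{1/4}$ near steps. In that case at least $T^{1/3}$ of the steps just counted are not near.

Consider such a step, and suppose that $\mathcal G$ and (7) hold. Put $s'=\sigma_{i-1}(u)$. Then $(s')^2\ge2\sigma^2\iota(s')\ge\sigma^2\rho$, so (6) gives $s_i^2\ge c\rho$.

We also have $s^2=\sigma^2(e^{2\iota(s)}-1)$, and the derivative of $\log(e^{2r}-1)$ is at most $K/r$ on $(0,2\iota(1)]$. Hence $s_i\le\lambda s'$ with

$$\lambda=1+K\delta/\rho\le1+KH/L\le2.$$

Lemma 2(b), with $a'\le(K_1+1)L$, now gives $\mu_{i-1}(x_i)\ge\mu_{i-1}(u)-KH$. We have shown that

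$$s_i^2\ge c\rho,\qquad\mu_{i-1}(x_i)\ge-K_3H. \tag{8}$$

*Step 4: one of these points succeeds.* Whether (8) holds is known before $Z_i$ is drawn. So the probability that at least $T^{1/3}$ steps satisfy (8), and that all of them have $Z_i<L/2$, is at most

$$\big(1-\Phi(-L/2)\big)^{T^{1/3}}\le\exp(-cT^{1/12}/L).$$

For large $K_0$, the failure probabilities in Steps 2 to 4, including that of $\mathcal G$, add up to less than $1/2$. Outside these failures, (1) and (8) give a step with

$$M_i\ge\mu_i(x_i)\ge-K_3H+c\rho L.$$

By (5), $\max_{i\le T}M_i\le20H$ with probability at least $3/4$. The two events intersect, and $\rho$ is deterministic. Hence $c\rho L\le(K_3+20)H$. ■

We can now prove the first part of the main theorem.

**Proof of Theorem 4(a)** Concavity gives $\iota(s)\ge s^2\iota(1)$ on $[0,1]$. By Lemma 7, $T^{-1}\sum_{t\le T}s_t^2\le KH/L$. Averaging over time and using Lemma 6, we find a deterministic $t\le T$ with

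$$\mathbb Es_t+\mathbb P(\text{step }t\text{ is near})\le K\sqrt{H/L}.$$

By Lemma 1(b),

$$\mathbb P\Big(\min_{x\in S}\mu_{t-1}(x)<-L\Big)\le ne^{-(L-1)^2/2}\le H/L.$$

Use (6) when it applies to all of $S$, and $\sigma_{t-1}\le1$ otherwise. This gives $\mathbb E\max_S\sigma_{t-1}\le K\sqrt{H/L}$, and (2) completes the proof. ■

### 4.2. The Largest Posterior Mean

With this incumbent, a single evaluation need not raise $M_t$ appreciably. It does move the EI of the evaluated point by a relative amount of order $s_t$. We accumulate these movements in a convex function of $\alpha_t$. The incumbent moves at the same time and could cancel them, so we first bound its fluctuations.

Let $u_t$ maximize $\mu_{t-1}$, and put $b_t^*=b_t(u_t)$. Then

$$M_t=M_{t-1}+b_t^*Z_t+\Gamma_t,\qquad\Gamma_t=M_t-\mu_t(u_t)\ge0.$$

In the next two lemmas, $N$ is any bounded stopping time and

$$D=\mathbb EM_N-M_0=\mathbb E\sum_{t\le N}\Gamma_t.$$

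**Lemma 8** *For every sampling rule and every $r>0$,*

$$\mathbb E\sum_{t\le N}(b_t^*)^2\,\mathbf 1\{\sigma_{t-1}(u_t)\le r\}\le Kr(D+r).$$

**Proof** Write $I_t$ for the indicator. We cover the steps with $I_t=1$ by disjoint blocks of consecutive steps.

Open a block at the first uncovered step $t\le N$ with $I_t=1$. Set $u=u_t$ and $G_i=M_i-\mu_i(u)\ge0$, so that $G_{t-1}=0$. The block is *complete*, and is closed, as soon as $G_i>r$ or the sum of $I_i(b_i^*)^2$ over the block reaches $4r^2$. A block that is still open at time $N$ is closed there. Each block contributes at most $5r^2$ to the sum in the lemma, and at most one block is incomplete.

Condition on the data at the opening of a block. Let $m$ be the expected sum of $\Gamma_i$ over the block. Within the block,

$$G_i=G_{i-1}+d_iZ_i+\Gamma_i,\qquad d_i=b_i^*-b_i(u).$$

The final value $G_{\rm end}$ has mean $m$, so $\mathbb P(G_{\rm end}>r)\le m/r$.

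Let $\psi$ be the $C^1$ convex function that vanishes on $(-\infty,0]$, has $\psi''=1/r$ on $[0,2r]$, and is affine afterwards. It is nondecreasing, and $\psi(g)\le2g$ for $g\ge0$. By Jensen's inequality, $\psi(G_i)$ has nonnegative drift at every step.

If $I_i=1$, then $|d_i|\le2r$ and $0\le G_{i-1}\le r$. The event $d_iZ_i\ge|d_i|/2$ has probability at least $1/4$. On it, $\psi(G_{i-1}+d_iZ_i)$ exceeds the tangent at $G_{i-1}$ by at least $d_i^2/(8r)$. Summing the drifts over the block gives

$$\mathbb E\sum_iI_id_i^2\le32r\,\mathbb E\psi(G_{\rm end})\le64rm.$$

By (1), $\sum_ib_i(u)^2\le\sigma_{t-1}^2(u)\le r^2$. So $\sum_iI_i(b_i^*)^2\ge4r^2$ forces $\sum_iI_id_i^2\ge r^2$, by the triangle inequality. This has probability at most $64m/r$.

The block is therefore complete with probability at most $65m/r$. Summing over blocks, the expected number of complete blocks is at most $65D/r$. ■

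**Lemma 9** *Let $0<\kappa\le1$ and $\Lambda=1+\log(1+1/\kappa)$. EI with the incumbent $\mu^{\max}$ satisfies*

$$\mathbb E\sum_{t\le N}\frac{\alpha_t^2s_t^2}{\alpha_t+\kappa}\le K\Lambda^3(D+1).$$

**Proof** The point $u_t$ is a candidate at step $t$, so $\alpha_t\ge\phi(0)\sigma_{t-1}(u_t)$. Apply Lemma 8 with $r=2^j\kappa$ for $0\le j\le\lceil\log_2(1/\kappa)\rceil$, divide by $r$, and sum over $j$. This yields

$$\mathbb E\sum_{t\le N}\frac{(b_t^*)^2}{\alpha_t+\kappa}\le K\Lambda(D+1). \tag{9}$$

Now let $\psi$ be the $C^1$ convex function that vanishes on $(-\infty,0]$, has $\psi''(a)=1/(a+\kappa)$ on $[0,1]$, and is affine afterwards. Then $0\le\psi'\le\Lambda$. On $[0,1]$ we also have

$$\psi'(a)=\log(1+a/\kappa)\le\frac{\Lambda a}{a+\kappa}.$$

Condition on $\mathcal D_{t-1}$, and write $\mathbb E_{t-1}$ for the conditional expectation. Abbreviate $\alpha=\alpha_t$, $s=s_t$, $b^*=b_t^*$ and $b=b_t(x_t)=s^2/\sqrt{s^2+\sigma^2}$. We claim that

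$$\mathbb E_{t-1}\big[\psi(\alpha_{t+1})+\Lambda\Gamma_t\big]-\psi(\alpha)\ge\frac{c\,\alpha^2s^2-K\Lambda^2(b^*)^2}{\alpha+\kappa}. \tag{10}$$

If $s=0$, then $\alpha=0$ and the claim is immediate. Otherwise $\alpha=s\tau(-z)\le s$ for some $z\ge0$. Define

$$W=\mathbb E\big[(f(x_t)-M_{t-1}-b^*Z_t)^+\mid\mathcal D_t\big]=h\big(zs-(b-b^*)Z_t,\sqrt{s^2-b^2}\big).$$

The point $x_t$ remains a candidate at the next step. So $\alpha_{t+1}\ge W-\Gamma_t$, and hence $\psi(\alpha_{t+1})+\Lambda\Gamma_t\ge\psi(W)$.

*The linear term.* Given $\mathcal D_{t-1}$, the variable $f(x_t)-b^*Z_t$ is Gaussian with variance $\tilde s^2=s^2-2bb^*+(b^*)^2$. By convexity of $h$,

$$\mathbb E_{t-1}W=h(zs,\tilde s)\ge\alpha+\phi(z)(\tilde s-s)\ge\alpha-2b|b^*|/s\ge\alpha-Ks|b^*|.$$

It follows that

$$\psi'(\alpha)\,\mathbb E_{t-1}(W-\alpha)\ge-\frac{K\Lambda\,\alpha s|b^*|}{\alpha+\kappa}. \tag{11}$$

*The convex remainder.* Suppose first that $|b^*|\le b/2$. On the event $Z_t\le-1$, (3) gives

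$$0\le W\le h(zs+b/2,s)\le\alpha e^{-b/(2s)}\le\alpha(1-cs).$$

Since $\psi''\ge1/(\alpha+\kappa)$ on $[0,\alpha]$, the nonnegative remainder $\psi(W)-\psi(\alpha)-\psi'(\alpha)(W-\alpha)$ has mean at least $c\alpha^2s^2/(\alpha+\kappa)$.

If instead $|b^*|>b/2$, then $\alpha^2s^2\le s^4\le K(b^*)^2$. In both cases the mean of the remainder is at least

$$\frac{c\,\alpha^2s^2-K(b^*)^2}{\alpha+\kappa}.$$

Adding (11) and applying the arithmetic-geometric mean inequality to the product $\alpha s\cdot\Lambda|b^*|$ proves (10).

Finally, sum (10) over $t\le N$, and use $0\le\psi(\alpha_t)\le\Lambda$ and (9). ■

**Proof of Theorem 4(b)** Let $R=R_T(S)$. We may assume $R>0$, so that $D=\mathbb EM_T-M_0\le\sqrt{2\log n}$. By (2) and (4), $\mathbb E\alpha_t\ge R/n$ for every $t\le T$.

Since $\alpha_t\le s_t$, we have $\alpha_t^3\le2\alpha_t^2s_t^2/(\alpha_t+\kappa)+\kappa^3$. Jensen's inequality and Lemma 9, with $N=T$ and $\kappa=1/T$, give

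$$T(R/n)^3\le\sum_{t\le T}\mathbb E\alpha_t^3\le K(\log T)^3\sqrt{\log n}.$$

Taking cube roots proves the bound. ■

### 4.3. The Stopping Time

**Proof of Theorem 5(a,b)** Let $N'=\min\{N,T\}$. We bound $\mathbb EN'$ uniformly in $T$, which suffices by monotone convergence.

For (a), Jensen's inequality shows that each evaluation after the first raises $y^{\max}$ by at least $\alpha_t\ge\kappa$ in conditional expectation. On the other hand, (1) gives

$$y_t=\mu_0(x_t)+\sum_{i<t}b_i(x_t)Z_i+\sqrt{s_t^2+\sigma^2}\,Z_t.$$

The squared coefficients sum to $k(x_t,x_t)+\sigma^2\le1+\sigma^2$. The Cauchy–Schwarz inequality therefore gives

$$y_{N'}^{\max}\le1+\Big((1+\sigma^2)\sum_{i\le N'}Z_i^2\Big)^{1/2}.$$

By Wald's identity and Jensen's inequality,

$$\kappa(\mathbb EN'-1)\le2+\sqrt{(1+\sigma^2)\,\mathbb EN'}.$$

Hence $\mathbb EN'\le K\kappa^{-2}$.

For (b), put $Q=\mathbb E\sum_{t\le N'}s_t^2$. Since $\|\Psi(x)\|\le1$, Lemma 1(c) gives $D\le\sqrt Q/\sigma$. Before stopping we have $\alpha_t\ge\kappa$, so Lemma 9 gives

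$$\kappa Q\le K\Lambda^3(\sqrt Q+1).$$

Thus $Q\le K\Lambda^6\kappa^{-2}$. Because $s_t\ge\alpha_t\ge\kappa$, we obtain $\mathbb EN'\le Q/\kappa^2\le K\Lambda^6\kappa^{-4}$. The guarantee at termination is (4). ■

## 5. Worst-Case Priors for the Two Incumbents

We now prove the lower bounds. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. Both constructions work for every tie-breaking rule.

### 5.1. A Hard Prior for the Best-Observed Value

Noise pushes $y^{\max}$ far above all posterior means, after which EI chooses mainly by variance. We supply many decoys whose variance is large enough to attract EI but too small for their evaluations to be useful.

**Proposition 10** *For every $\sigma,\Delta>0$ there is $\beta>0$ with the following property. For all large $n$, there are a normalized zero-mean prior on a finite domain and a set $S$ with $|S|\le n$ on which EI with $y^{\max}$ has $R_T(S)\ge2\Delta-o(1)$ at $T=\lfloor\exp(\beta\log^3n)\rfloor$.*

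**Proof** Put $\ell=\sqrt{\log n}$ and

$$\eta=\min\{1/16,(\sigma/48)^2\},\qquad v=4\Delta/\ell,\qquad V=8v,\qquad t_0=\lceil n^{1/16}\rceil.$$

Let all $g_i$, $g'_j$ and $e_l$ be independent standard normal variables. The set $S$ is a grid with values

$$f(i,j)=g_i/2+vg'_j,\qquad i\le\lceil n^\eta\rceil,\quad j\le\lfloor\sqrt n\rfloor.$$

The rest of the domain consists of $T$ decoys with values $Ve_l$. Since $\mathbb E\max_jg'_j=(1+o(1))\ell$,

$$\mathbb E\max_Sf=\tfrac12\mathbb E\max_ig_i+4\Delta+o(1). \tag{12}$$

*Step 1: a likely event.* Number the decoys in the order of their first evaluation. An untouched decoy is independent of the data, so in this order their values and noise sequences are still independent with the original laws.

Let $L_t=\sqrt{2\log\max\{t,t_0\}}\ge\ell/3$. Let $\mathcal E$ be the event on which the following hold.

1. Each $g_i$, and its posterior mean at all times, is at most $2\sqrt\eta\,\ell$ in absolute value. The same holds for each $g'_j$ with the bound $2\ell$, and for each $e_l$ with the bound $2L_l$.
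2. For each $l$, the first 256 noise variables of decoy $l$ have average at most $\sigma L_l/8$.
3. For all $t_0\le t\le T$, we have $\frac34\sigma L_t\le\max_{i\le t}\varepsilon_i\le2\sigma L_t$.

Gaussian tail bounds and Lemma 1(b) give $\mathbb P(\mathcal E^c)=O(n^{-\eta})$. For the lower bound in item 3, the failure probability at time $t$ is at most $\exp(-ct^{7/16}/L_t)$, which is summable over $t\ge t_0$.

Work on $\mathcal E$, with $n$ large. All grid values and their posterior means are at most $2\sqrt\eta\,\ell\le\sigma L_t/8$ in absolute value. Every decoy evaluated by time $t$ has $|Ve_l|\le\sigma L_t/16$. Therefore

$$\tfrac58\sigma L_t\le y_t^{\max}\le3\sigma L_t,\qquad t_0\le t\le T. \tag{13}$$

*Step 2: the grid is rarely evaluated.* Consider step $t+1$, where $t_0\le t<T$, and put $\xi=y_t^{\max}$. An untouched decoy is available and has EI $h(\xi,V)$. Every grid point has posterior mean at most $\xi/2$. By Lemma 2(a), a grid point can be selected only if its standard deviation is at least $V/2=4v$.

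Suppose that row $i$ has been evaluated $r\ge1$ times. Predicting by the average of these observations shows that each point in the row has posterior variance at most $4v^2+\sigma^2/r$. So the row can be selected again only if $r\le\sigma^2/(12v^2)$. The total number of grid evaluations is thus at most

$$t_0+\lceil n^\eta\rceil(1+\sigma^2/v^2)\le n^{1/8}.$$

*Step 3: no decoy acquires a large mean.* A decoy with $r\ge1$ observations of average $\bar y\le\xi$ has posterior mean $q\bar y$ and standard deviation $V\sqrt{1-q}$, where $q=rV^2/(\sigma^2+rV^2)$. If it is selected over an untouched decoy, Lemma 2(a) gives

$$\xi-q\bar y\le\xi\sqrt{1-q}\le\xi(1-q/2).$$

That is, $\bar y\ge\xi/2$. When $r=256$, however, item 2 and (13) give $\bar y\le3\sigma L_t/16<\xi/2$.

A decoy first evaluated after $t_0$ therefore receives at most 256 evaluations. Its posterior mean is at most

$$256V^2\sigma^{-2}\cdot3\sigma L_T\le K\Delta^2\sqrt\beta\,\ell.$$

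Decoys first evaluated by time $t_0$ have posterior mean at most $2VL_{t_0}=O(1)$. Choose $\beta$ so small that all decoy means are at most $\sqrt\eta\,\ell/2$.

*Step 4: the value of the output.* Let $\mathcal J$ consist of the first $\lfloor n^{1/8}\rfloor$ distinct columns evaluated, or all evaluated columns if there are fewer. Put

$$U=\tfrac12\max\Big\{\max_ig_i,\sqrt\eta\,\ell\Big\}+v\max_{j\in\mathcal J}(g'_j)^+,$$

where an empty maximum is zero. For an untouched column, $g'_j$ has posterior mean zero. Steps 2 and 3 thus show that $M_T\le\mathbb E[U\mid\mathcal D_T]$ on $\mathcal E$.

The column variables are independent standard normals in the order of first evaluation. Also, $\max_ig_i$ has mean $(1+o(1))\sqrt{2\eta}\,\ell$ and variance at most one. Hence

$$\mathbb EU\le\tfrac12\mathbb E\max_ig_i+v\sqrt{2\log(n^{1/8}+1)}+o(1)=\tfrac12\mathbb E\max_ig_i+2\Delta+o(1).$$

The $L^2$ norm of $\max_{\mathcal X}|f|$ is $O(\ell^3)$, so the event $\mathcal E^c$ contributes $o(1)$ to $\mathbb EM_T$. Comparison with (12) completes the proof. ■

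Since $R_T(S)$ is nonincreasing in $T$, this proves the lower bound on $B_y$ in Theorem 4(c).

**Comparison with random search.** Replace each grid point by many identical copies. This affects EI only through tie-breaking. With enough copies, $n$ uniformly random evaluations observe each of the at most $2n^{9/16}$ grid values at least $n^{2/5}$ times, with probability tending to one. As in (2), returning the evaluated point of largest posterior mean then has regret $o(1)$. Thus random search with $n$ noisy evaluations beats EI with $\exp(\beta\log^3n)$ evaluations by at least $2\Delta-o(1)$.

**Proof of Theorem 5(c)** Use the prior and the value of $T$ from Proposition 10. If $\kappa\ge T^{-1/4}$, Theorem 5(a) gives $\mathbb P(N>T)\le KT^{-1/2}$. By optional stopping and the Cauchy–Schwarz inequality,

$$\mathbb EM_N\le\mathbb EM_{\min\{N,T\}}+O(\ell^3)\,\mathbb P(N>T)^{1/2}\le\mathbb EM_T+o(1).$$

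Here $M_T$ refers to the run without stopping. The claim follows with $\beta'=\beta/5$. ■

### 5.2. A Hard Prior for the Largest Posterior Mean

We now offer EI a long sequence of improvements, each of a small size $w$. Finding one takes about $w^{-2}$ noisy evaluations. EI therefore spends about $w^{-3}$ evaluations to gain a constant, and it ignores $S$ in the meantime.

**Proposition 11** *Fix $\sigma>0$ and $0<\delta<1/4$. For all large $n$, there are a normalized prior on a finite domain, a set $S$ with $|S|=n$, and a budget $T=n^{3(1-\delta)^2(1-2\delta)^2+o(1)}$ for which EI with $\mu^{\max}$ has*

$$R_T(S)\ge(\delta/2-o(1))\sqrt{2\log n}.$$

**Proof** Set

$$p=\lceil n^{(1-2\delta)^2}\rceil,\qquad z_0=(1-\delta)\sqrt{2\log p},\qquad w=\frac{\tau(-z_0)}{\tau(-1)},$$

$$J=\lfloor1/w\rfloor,\qquad T=\Big\lfloor\frac{w^{-3}}{\log^2n}\Big\rfloor.$$

Since $w=p^{-(1-\delta)^2+o(1)}$, the budget has the stated size.

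Take a rooted tree of depth $J$ in which every internal node has $T+1$ children. Give each edge an independent standard normal variable $\theta_e$. For a node $u$, let $F(u)$ be the sum of $w(\theta_e-1)$ along the path from the root to $u$.

Let $g_0=0$, and let $g_1,\dots,g_p$ be further independent standard normals. The *tree points* of the domain have values

$$f(i,u)=g_i/2+F(u),\qquad0\le i\le p.$$

The set $S$ consists of $n$ more points with independent $\mathcal N(0,(1-\delta)^2/4)$ values. The prior mean lies in $[-1,0]$ and the variance is at most $1/4+w$, so the prior is normalized.

*Step 1: the root points remain attractive.* We claim that, with probability $1-o(1)$, at all times $t$,

$$\max_i\mathbb E[(g_i-y)^+\mid\mathcal D_t]>(1-\delta)\tau(-y)\quad\text{for all }y\in[0,z_0]. \tag{14}$$

Let $\mathcal A$ be the event that $p^{-1}\sum_{i=1}^p(g_i-y)^+\ge(1-\delta/2)\tau(-y)$ throughout $[0,z_0]$. By (3), each summand has second moment $2\int_y^\infty\tau(-x)\,dx\le2\tau(-y)$.

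Apply Chebyshev's inequality, with relative error $\delta/4$, at $O(\log n)$ values of $y$. Choose these values so that $\tau(-y)$ falls by at most a fraction $\delta/4$ between neighbors. By monotonicity in $y$,

$$\mathbb P(\mathcal A^c)=O\Big(\frac{\log n}{p\,\tau(-z_0)}\Big)=o(1).$$

By Doob's inequality, with probability $1-o(1)$ we have $\mathbb P(\mathcal A\mid\mathcal D_t)\ge1-\delta/2$ at all times. This implies (14), because $(1-\delta/2)^2>1-\delta$.

*Step 2: EI never evaluates $S$ before a stopping time.* Let $\hat\theta_t$ be the posterior mean of the edge variables. Let $N$ be the first time at which (14) fails or $\|\hat\theta_t\|^2\ge J$, capped at $T$. For a node $u$ of depth $j$,

$$\mathbb E[F(u)\mid\mathcal D_t]\le w\big(\sqrt j\,\|\hat\theta_t\|-j\big)\le w\|\hat\theta_t\|^2/4. \tag{15}$$

Call a node *fresh* if no evaluation so far has used a node in the subtree rooted at it. Let $t<N$, and suppose by induction that $S$ is untouched.

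The point $(0,\text{root})$ has mean zero, so $M_t\ge0$ is attained at a tree point $(i,u)$. By (15), $F$ has negative posterior mean at every leaf, so $u$ is internal. It has a fresh child $u'$. The point $(i,u')$ has mean $M_t-w$ and standard deviation at least $w$. Hence

$$\alpha_{t+1}\ge h(w,w)=\tau(-z_0). \tag{16}$$

With $y=2M_t$, each point of $S$ has EI at most $(1-\delta)\tau(-y)/2$. If $y>z_0$, this is less than $\tau(-z_0)$. If $y\le z_0$, some root point has strictly larger EI by (14). In both cases, step $t+1$ selects a tree point.

*Step 3: each evaluation reveals little about the edges.* Let $(i,u)$ be selected at a step $t\le N$, with standard deviation $s$ and EI $s\tau(-z)$. By (16), $0\le z\le z_0$.

Suppose that $u$ is fresh and is not the root. Its parent point has mean larger by $w$ and variance $s^2-w^2$. By convexity of $h$ and (3), the EI of the parent is at least

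$$\alpha_t+\Phi(-z)w-\phi(z)w^2/s\ge\alpha_t+\Phi(-z)\,w\,\big(1-(z_0+1)w/s\big).$$

This cannot exceed $\alpha_t$, so $s\le(z_0+1)w$.

We deduce that every node $u$ selected at a step $t\le N$ satisfies

$$\operatorname{Var}\big(F(u)\mid g_1,\dots,g_p,\mathcal D_{t-1}\big)\le(z_0+1)^2w^2. \tag{17}$$

At the root this variance is zero. At a fresh node, (17) follows from the bound on $s$, since conditioning reduces Gaussian variances. For any other node $u$, consider the first step that used a node $u'$ in its subtree. At that step $u'$ was fresh, and $F(u')-F(u)$ was independent of $F(u)$, the $g_i$ and the data. So (17) held for $u$ then, and the variance has not increased since.

Given the $g_i$, the first $N$ observations are noisy evaluations of $F$. Apply Lemma 1(c) conditionally on the $g_i$, and then remove this conditioning by Jensen's inequality. With (17), this gives

$$\mathbb E\|\hat\theta_N\|^2\le\sigma^{-2}T(z_0+1)^2w^2=O(J/\log n).$$

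Together with Step 1, this shows that $N=T$ and $\|\hat\theta_T\|^2<J$ with probability $1-o(1)$.

*Step 4: the value of the output.* On that event $S$ is untouched, and (15) gives

$$M_T\le\tfrac12\mathbb E\big[\max_{0\le i\le p}g_i\mid\mathcal D_T\big]+\tfrac14.$$

The tree has at most $(T+1)^{J+1}$ nodes, and $\operatorname{Var}F(u)\le w^2J$. So $\mathbb E\max_uF(u)=O(\sqrt{\log n})$. The variance of $\max_{\mathcal X}f$ is at most one, and its $L^2$ norm is therefore $O(\sqrt{\log n})$. The exceptional event thus contributes $o(\sqrt{\log n})$ to $\mathbb EM_T$. We conclude that

$$\mathbb EM_T\le\tfrac12(1-2\delta+o(1))\sqrt{2\log n},\qquad \mathbb E\max_Sf=\tfrac12(1-\delta+o(1))\sqrt{2\log n}.$$

Subtracting proves the proposition. ■

Since $\delta$ can be arbitrarily small, $B_\mu(n,\Delta)\ge n^{3-o(1)}$. This completes the proof of Theorem 4.

## 6. Conclusion

For a correctly specified GP prior with bounded mean and variance, noisy EI matches any fixed design within a budget that depends only on the size of the design, the noise level and the tolerance. In the worst case this budget is nearly cubic with the largest posterior mean and quasi-polynomial with the best-observed value. The EI stopping condition has a dimension-free expected stopping time with either incumbent. Only with the largest posterior mean does a polynomially small threshold guarantee a match to $n$ points.

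Three questions remain. We have not determined whether the lower bounds can occur for standard stationary kernels in growing dimension. The cubic lower bound uses a non-constant prior mean, so the exponent for zero-mean priors could be smaller. For the best-observed value we have shown how small the threshold must be, but not how small a threshold suffices.

## Appendix A. The Noise-Free Case

Let $\sigma=0$ and use the incumbent $y^{\max}$. The argument is the greedy recursion of Nemhauser et al. (1978). Put $r_t=\mathbb E\max_Sf-\mathbb Ey_t^{\max}$. For $t\ge2$, (4) gives

$$r_{t-1}-r_t=\mathbb E\alpha_t\ge r_{t-1}/n.$$

Since $M_T\ge y_T^{\max}$, we obtain

$$R_T(S)\le r_T\le(1-1/n)^{T-1}\big(2+\sqrt{2\log n}\big).$$

For a fixed tolerance, a budget of order $n\log\log n$ therefore suffices.

Conversely, let $\mathcal X=S$ consist of $n$ independent standard normal values. Any rule has $\mathbb EM_T\le\sqrt{2\log(T+1)}$, while $\mathbb E\max_Sf=(1+o(1))\sqrt{2\log n}$. A budget of $n^{1-o(1)}$ is thus necessary.
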